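# Look-up table Q-learning in the continuous case: a switching penalty and sharp bounds under adversarial exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Q-learning for deterministic control in continuous time and space, with a look-up table that is updated each time the state leaves a cell of side $\delta$. Munos argued that the exploration can bias such a table, because the sequence of cells is not Markov. We ask how many updates this takes.

With a single control it takes exponentially many. Once the initial table is forgotten, the worst error after $n$ updates along complete trajectories has order $\min\{1,\sqrt{\delta\ln n}\}$.

With two controls, polynomially many updates can produce an error of order one. We show that a penalty $\kappa$ on changes of control restores convergence. For every exploration that interrupts its current control with probability at most $p$ per cell, the uniform error is $O(\sqrt\kappa+\delta\ln n/\kappa+\sqrt p)$. The exploration may be adaptive and adversarial, and each of the three terms is sharp.

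The table also yields a feedback that remembers only the current control and is nearly optimal from every state. In general, no feedback depending on the cell alone has this property.

## 1 Introduction

This paper deals with Reinforcement Learning (RL) on a regular grid, when the learner sees only the cells it crosses, the crossing times and the reinforcements.

[Munos, 1997] gives the following argument against Q-learning in this setting. If most trajectories enter a cell from below and leave it on the right, its value is determined by its right neighbour, whatever the true direction of motion. His Finite Difference RL algorithm (FDRL) avoids the difficulty by measuring the exact entry and exit points.

However, a trajectory that leaves one cell on the right enters the next one from the left. The biases of neighbouring cells are therefore linked. *How long must an exploration work to turn these local biases into an error that survives refinement of the grid?* We answer this question up to constants. The answer leads to a convergent algorithm that needs no position inside a cell.

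The known error bounds do not decide the question. For a table with representation error $\varepsilon$ and an effective horizon of $H$ steps, the uniform bounds have order $\varepsilon H$ (see [Tsitsiklis and Van Roy, 1996], [Lin *et al.*, 2021], [Li and Bertsekas, 2025]). This order is optimal when the data are isolated transitions [Amortila *et al.*, 2023]. Here $\varepsilon\approx\delta$ and $H\approx1/\delta$, so these bounds do not tend to zero. The convergence theorems of [Kara *et al.*, 2023] and [Bayraktar and Kara, 2023] take cells much smaller than the time step, and a fixed exploration policy. A factor $\sqrt H$ is known in mean square for a stationary chain [Tsitsiklis and Van Roy, 1999], and [Van Roy, 2006] shows the benefit of invariant weights in control. Our bounds are uniform over the state space and assume no stationarity, mixing or limiting frequencies.

The ingredients of the algorithm are familiar. Vanishing switching costs go back to [Capuzzo Dolcetta and Evans, 1984]. Related devices are persistent advantage learning [Bellemare *et al.*, 2016], deliberation costs [Harb *et al.*, 2018] and persistent exploration [Dabney *et al.*, 2021]. Feedbacks with such memory appear in [Jerg and Junge, 2012] and [de Priester *et al.*, 2022]. Our proof uses a potential along the data sequence, as [Schapire and Warmuth, 1996] do for cumulative squared errors, and exponential weights in the spirit of [Davies, 1987].

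*Section 2* states the control problem. *Section 3* shows on an example what an exploration can do. *Section 4* presents the algorithm and its error bounds, and *Section 5* shows that they are sharp. *Appendices A and B* contain the proofs.

## 2 The control problem

Let $O\subset\mathbb R^d$ be open and bounded, with $\mathcal C^2$ boundary. We also allow periodic directions, with periods in the grid lattice. The state obeys $\dot x=f(x,u)$, with $u$ in a finite set $U$, until its exit time $\sigma$. For $0<\gamma<1$, the reinforcement functional and the *value function* are
$$J(x;u(\cdot))=\int_0^\sigma\gamma^t r(x(t),u(t))\,dt+\gamma^\sigma R(x(\sigma)),\qquad V(x)=\sup_{u(\cdot)}J(x;u(\cdot)).$$
We put $\beta=\ln(1/\gamma)$.

### 2.1 Cells and hypotheses

The *cells* are the closed cubes of side $\delta$, centred on $\delta\mathbb Z^d$, that meet $O$. A *step* follows a constant control inside one cell, until the state passes into another cell or exits from $\bar O$. In the second case the step is *terminal*. We assume:

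- **(H1)** The functions $f,r,R$ are bounded and Lipschitz on $\mathbb R^d$. We write $L_f$ for the Lipschitz constant of $f$.
- **(H2)** On each component of $\partial O$, the vectors $f(x,u)$ either all point strictly inward or all point strictly outward. We write $\Gamma$ for the outward part.
- **(H3)** The field $f$ does not vanish. There is an $N$, independent of $\delta$, such that any $N$ consecutive steps under a constant control last at least $\delta$ in total.

The second part of (H3) excludes rapid oscillation across a face. It holds, for example, if each $f_i(\cdot,u)$ has constant sign.

Throughout, $\delta$ is small enough. The letters $c,C$ denote positive constants that depend only on the problem and on a bound for the initial table. Since $f$ does not vanish, a step lasts at most $C\delta$.

### 2.2 The values with a switching cost

For $\nu\ge0$, let
$$P^\nu(x,u)=\sup\Big\{J(x;u(\cdot))-\nu\sum_j\gamma^{t_j}\Big\}.$$
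The supremum is over piecewise constant controls that equal $u$ just before time $0$ and switch at the times $t_j\ge0$. The next statement is standard, and we include a proof in Section A.2.

**Theorem 1 (Small switching costs)** *Let $\beta>L_f$ and $0\le\nu\le2$. Then $P^\nu(\cdot,u)$ is Lipschitz, uniformly in $\nu$, and $V-C\sqrt\nu\le P^\nu(\cdot,u)\le V$.*

## 3 What an exploration can do to a table

Consider the strip $0<x_1+x_2<2$, with $w=x_1-x_2$ taken modulo $8$ and represented in $[-4,4)$. Let $1/\delta$ be an integer and $H=2/\delta$. We use three problems, all with $V(0)=0$.

- **Problem A.** There is one control, with $f=(1,1)$ and $r=0$. The function $R$ is Lipschitz and equals $w$ for $|w|\le3$.
- **Problem B.** This is Problem A with two copies of the control.
- **Problem C.** There are two controls, with velocities $(\frac32,\frac12)$ and $(\frac12,\frac32)$. Here $r=-|w|$ and $R=0$.

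Label the cell of centre $\delta(i,j)$ by its *level* $m=i+j\in\{0,\dots,H\}$ and its *diagonal* $k=i-j$. Call the line $w=(k+\frac12)\delta$ *lane* $k$. Lane $k$ enters cell $(m,k)$ from below and continues into $(m+1,k+1)$. Lane $k-1$ enters it from the left and continues into $(m+1,k-1)$.

Suppose that lane $k$ is travelled with frequency $\mu(k)$ in Problem A. Averaging then replaces the flow by a random walk on the diagonals, with odds $\mu(k):\mu(k-1)$. Keeping odds of $2:1$ over $1/\delta$ diagonals requires frequencies that differ by a factor $2^{1/\delta}$. This suggests that a large error needs exponential time. Theorem 2 confirms it, even if the lanes are chosen and ordered adaptively.

In Problem B, each control can carry short ramps of frequencies, and the maximum over controls jumps from one ramp to the next. The penalty of Section 4 makes these jumps unprofitable.

There is also an obstacle to reading a control from the table.

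**Proposition 1** *Take the dynamics of Problem C, with $r=0$ and $R=|w|$. For every $\delta$ and every assignment of one control to each cell, there is an initial state at which this feedback loses at least $\gamma$.*

*Proof.* Both velocities have positive coordinates. Hence exactly one closed-loop trajectory passes through each point, in forward and in backward time. Follow the one through $(1,1)$ back to the line $x_1+x_2=0$. From that state the feedback earns $0$. One of the two constant controls exits with $|w|\ge1$ and earns at least $\gamma$. ∎

The set of bad initial states may be very small. Still, the proposition applies to every greedy cell-wise feedback, including that of FDRL.

## 4 Q-learning with a switching penalty

An exploration is a sequence of *runs*. A run starts anywhere in $\bar O$ and makes consecutive steps with one control. The next run may start where the last one stopped, or elsewhere.

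> An exploration is **$p$-persistent** if, after each non-terminal step and conditionally on the whole past, the run continues with probability at least $1-p$.

All other choices are free. They may depend on the exact state, the table and the history.

Step $n$ goes from $x_n$ to $y_n$ in the cell $X_n$, with control $u_n$ and duration $\tau_n$. If it is not terminal, it leads to a cell $X'_n\ne X_n$. Let $r_n$ be the running reinforcement at any point of the step.

Fix a learning rate $0<\alpha\le\frac12$ and a penalty $0\le\kappa\le1$, and put $V_n(X)=\max_uQ_n(X,u)$. Step $n$ changes only the entry $I_n=(X_n,u_n)$:
$$Q_{n+1}(I_n)=(1-\alpha)Q_n(I_n)+\alpha Y_n,\tag{1}$$
$$Y_n=\tau_nr_n+\gamma^{\tau_n}\max\{Q_n(X'_n,u_n),\ V_n(X'_n)-\kappa\}.\tag{2}$$
For a terminal step, the maximum is replaced by $R(y_n)$. With $\kappa=0$ this is ordinary Q-learning.

Let $B=\max\{1,\|Q_0\|_\infty,\|R\|_\infty+2\|r\|_\infty/\beta\}$. Since $1-\gamma^{\tau_n}\ge\beta\tau_n/2$, we always have $|Q_n|\le B$.

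Divide the steps into consecutive *rounds*, each ending as soon as every entry has been updated during it. Let $n_*$ be the number of steps in the first $\lceil2B/(\alpha\delta^2)\rceil$ rounds. The error is
$$E_n=\max_X\sup_{x\in X\cap\bar O}|V_n(X)-V(x)|.$$

**Theorem 2 (Convergence of the values)** *Assume (H1)–(H3), $\beta>L_f$ and $\kappa>0$. For every $p$-persistent exploration, with probability at least $1-\delta$, for all $n\ge n_*$,*
$$E_n\le C\Big(\sqrt\kappa+\frac{\delta\ln n}{\kappa}+\sqrt p\Big).\tag{3}$$
*If there is only one control, so that $\kappa$ plays no role, the same statement holds with*
$$E_n\le C\big(\sqrt{\delta\ln n}+\sqrt p\big).\tag{4}$$
*Without the condition $\beta>L_f$, both statements hold with any $\varepsilon>0$ added to the right-hand side and with $C$ depending on $\varepsilon$.*

The table $Q_n$ defines a *hysteresis feedback*. On starting in or entering a cell $X$ with control $u$, keep $u$ if $Q_n(X,u)\ge V_n(X)-\kappa/2$. Otherwise switch to a maximizer of $Q_n(X,\cdot)$.

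**Theorem 3 (Near-optimality of the control)** *Assume (H1)–(H3) and $\beta>L_f$. For every $p$-persistent exploration, the following holds with probability at least $1-\delta$. For all $n\ge n_*$ such that*
$$\kappa\ge C\big((\delta\ln n)^{2/5}+\sqrt p\big),$$
*the hysteresis feedback earns at least $V(x)-C\sqrt\kappa$ from every $x\in\bar O$, with any initial control.*

**Remark 1** Suppose that runs stop with probability $p$ and restart from a uniformly drawn entry. Then the mean of $n_*$ is polynomial in $1/\delta$, $1/\alpha$ and $1/p$. With $p=\kappa=(\delta\ln n)^{2/3}$, bound (3) becomes $C(\delta\ln n)^{1/3}$, which tends to zero whenever $\ln n=o(1/\delta)$.

**Remark 2** The averaging in (1) is essential. In Problem A with $\alpha=1$, travel lanes $H,H-1,\dots,0$ once each. A value is then copied down the cells $(k,k)$, and the cell of the origin receives $\gamma(2+\delta/2)$ instead of $0$.

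## 5 The bounds are sharp

**Theorem 4 (Lower bounds)** *Let $Q_0=0$, $0<\alpha\le\frac12$ and $\kappa,p\in[0,1]$. Let $M\ge\alpha^{-2}\delta^{-14}$ be an integer, and put $L=\ln M$. Write $n$ for the number of steps in the first $M$ runs.*

*(a) In Problem A, some $p$-persistent exploration gives*
$$\mathbb E\,E_n\ge c\min\{1,\ \sqrt{\delta L}+\sqrt p\}.$$

*(b) In Problem B or in Problem C, some $0$-persistent exploration gives*
$$\mathbb E\,E_n\ge c\min\{1,\ \sqrt\kappa+\delta L/\kappa\}.$$

*In both cases $M\le n\le M^2$, and $n\ge n_*$ with probability at least $1-\delta$.*

Events of probability $\delta$ contribute only $O(\delta)$ to these expectations. Hence no term of (3) or (4) can be improved. In particular:

- With one control and complete trajectories, producing an error of order one after $n_*$ takes $\exp(\Theta(1/\delta))$ updates, for fixed $\alpha$.
- For ordinary Q-learning ($\kappa=0$, where $\delta L/\kappa=\infty$), polynomially many updates suffice.
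- With the best penalty, the worst-case error has order exactly $\min\{1,(\delta\ln n)^{1/3}+\sqrt p\}$.

## 6 Conclusion

The loss of the Markov property harms a look-up table very slowly, provided the data come in long runs and the backup pays for changing control. Under these two conditions, cell labels suffice to learn the value function and a uniformly near-optimal feedback.

Our hypotheses are narrower than those of FDRL. Besides persistence and (H3), we take $U$ finite, and (H2) excludes boundaries where some controls point inward and others outward. Theorem 4 concerns rule (1)–(2), and says nothing about backups over many cells. Mixed boundaries and stochastic dynamics remain to be studied.

## A Appendix: proof of Theorems 1, 2 and 3

### A.1 Idea of the proof

We compare the table with a barrier evaluated at the *exact* state. The error at the end of one step is then the error at the start of the next. In the sum of the exponentials of all table errors, the first-order terms therefore cancel along a run. The unknown position inside a cell costs $O(\theta^2\delta^2)$ per step instead of $O(\theta\delta)$, where $\theta$ is the exponent. A backup from another control breaks this cancellation, but the penalty makes its contribution exponentially small.

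*Section A.2* prepares the barriers, *Section A.3* proves the potential inequality, and *Section A.4* applies it to the algorithm. *Section A.5* concludes.

### A.2 Properties of the switching values

Fix $T\in[1,\infty]$, with $T=\infty$ only if $\beta>L_f$. Define $J_T,V_T,P_T^\nu$ by replacing $\sigma$ with $\min(\sigma,T)$. In this appendix $C$ may depend on $T$, but $C_0$ does not. Put $\eta=C_0\gamma^T$. For $C_0$ large enough, (H1) gives
$$|J_T-J|\le\eta,\qquad |J_T-J_{T-t}|\le\eta t\quad(0\le t\le1).\tag{5}$$

**Stability.** Suppose that two trajectories are within $h(1+t)e^{L_ft}$ of each other at each time $t$, until one of them stops. If one exits at time $t$ while the other is at distance $\rho$ from it, their remaining reinforcements differ by at most $C\gamma^t\rho$. For small $\rho$ this holds because (H2) forces the second to stop within time $C\rho$. For other $\rho$ it follows from boundedness. If both stop at time $T$, it follows from (H1).

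The function $(1+t)e^{(L_f-\beta)t}$ is bounded and integrable on $[0,T)$. So the discrepancy between the states changes $J_T$ by at most $Ch$. Using the same control from two initial points shows, by Gronwall's lemma, that $P_T^\nu$ is Lipschitz uniformly in $\nu$.

**Few switches suffice.** Given a measurable control, rearrange it on each interval $[jh,(j+1)h)$ into at most $|U|$ constant pieces, preserving the time spent on each value. Evaluated along the original trajectory, $\int_0^tf$ changes by at most $Ch(1+t)$, and $\int_0^t\gamma^sr\,ds$ by at most $Ch$. By Gronwall's lemma and stability, $J_T$ changes by at most $Ch$. The switches cost at most $C\nu/h$. Taking $h=\sqrt\nu$, or $h\to0$ if $\nu=0$, gives
$$V_T-C\sqrt\nu\le P_T^\nu(\cdot,u)\le V_T\qquad(0\le\nu\le2).\tag{6}$$
This proves Theorem 1.

**Dynamic programming over a step.** Write $P=P_T^\nu$. Then $|P|\le B$, and $P(\cdot,u)=R$ on $\Gamma$. Consider a step from $x$ to $y$ with control $u$ and duration $\tau$, and let $\bar r=\int_0^\tau\gamma^tr\,dt$. Switching at once, or keeping $u$ and using (5), gives respectively
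$$P(y,u)\ge\max_vP(y,v)-\nu,\qquad P(x,u)\ge\bar r+\gamma^\tau P(y,u)-\eta\tau.\tag{7}$$
Now split the supremum defining $P(x,u)$ according to whether a switch occurs before time $\tau$. At least one of the following holds:
$$P(x,u)\le\bar r+\gamma^\tau P(y,u)+\eta\tau,\tag{8}$$
$$P(x,u)\le\max_vP(y,v)-\nu+C\delta.\tag{9}$$

### A.3 The potential inequality

**Lemma 1** *Let $\mathcal I$ be a finite set, $0<\alpha\le\frac12$ and $p\le\frac12$. Let $e_t\in\mathbb R^{\mathcal I}$, $I_t\in\mathcal I$, $z_t,g_t\in\mathbb R$ and $z'_t\in[-\infty,\infty)$ be adapted to a filtration $(\mathcal F_t)$. Suppose that $e_0\le0$, that $e_{t+1}$ differs from $e_t$ only at $I_t$, and that:*

1. *$|z_t-e_t(I_t)|\le\epsilon$ and $e_{t+1}(I_t)\le e_t(I_t)+\alpha(g_t-z_t)$;*
2. *$g_t\le\max\{z'_t-s,\ \max e_t-\Delta/2,\ \epsilon\}$;*
3. *$\mathbb P(z_{t+1}\ge z'_t\mid\mathcal F_t)\ge1-p$.*

*Let $n\ge|\mathcal I|$, and let $\theta>0$ satisfy*
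$$\theta\epsilon\le\tfrac14,\qquad\theta\Delta\ge2\ln n,\qquad\theta s\ge6\theta^2\epsilon^2+2p.\tag{10}$$
*Then $\mathbb P(\max e_n>4\ln n/\theta)\le30n^{-3}$.*

*Proof.* Put $\Phi_t=\sum_Ie^{\theta e_t(I)}$ and $A_t=e^{\theta z_t}$. The term of $\Phi_t$ at $I_t$ equals $e^\xi A_t$, with $|\xi|\le\theta\epsilon$. By the weighted arithmetic-geometric mean inequality, its new value is at most
$$e^\xi A_t^{1-\alpha}e^{\alpha\theta g_t}\le(1-\alpha)e^{\xi/(1-\alpha)}A_t+\alpha e^{\theta g_t}.$$

Let $\chi(\xi)=e^\xi-(1-\alpha)e^{\xi/(1-\alpha)}$. Then $\chi(0)=\alpha$ and $\chi'(0)=0$. Also $\chi''(\xi)=e^\xi-ke^{k\xi}$, where $k=1/(1-\alpha)\le1+2\alpha$. For $1\le k\le2$ and $|\xi|\le\frac14$, the derivative of $ke^{k\xi}$ in $k$ is at most $\frac32e^{1/2}<\frac52$. Thus $\chi''\ge-5\alpha$, and $\chi(\xi)\ge\alpha q$ with $q=1-3\theta^2\epsilon^2$. Consequently
$$\Phi_{t+1}\le\Phi_t-\alpha qA_t+\alpha e^{\theta g_t}.$$

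Set $\Psi_t=\Phi_t-\alpha qA_t$. Since $A_t\le e^{1/4}\Phi_t$, we have $\Psi_t\ge\Phi_t/3$. Conditions 2 and 3, with $e^{-\theta\Delta/2}\le1/n$, give
$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t+\alpha\big(e^{-\theta s}-q(1-p)\big)e^{\theta z'_t}+\alpha\big(\Phi_t/n+e^{1/4}\big).$$
The middle term is nonpositive, by (10) and the inequality $1-x\ge e^{-2x}$ on $[0,\frac12]$. Hence
$$\mathbb E\Psi_{t+1}\le\Big(1+\frac3{2n}\Big)\mathbb E\Psi_t+1.$$
As $\Psi_0\le n$, we obtain $\mathbb E\Phi_n\le6e^{3/2}n\le30n$. Markov's inequality ends the proof. ∎

### A.4 Comparison of the table with the switching values

Let $\mathcal I$ be the set of entries of the table.

**Proposition 2** *Fix $0<\Delta\le\kappa$ and $n\ge\max\{|\mathcal I|,\delta^{-2}\}$, and put*
$$\omega=\frac{2\delta\ln n}{\Delta}+\sqrt{\delta\ln n}+\sqrt p.$$
*With probability at least $1-60n^{-3}$, either $n<n_*$, or for all entries $(X,u)$ and all $x\in X\cap\bar O$,*
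$$P_T^{\kappa+\Delta}(x,u)-C\omega-\frac{2\eta}\beta\ \le\ Q_n(X,u)\ \le\ P_T^{\kappa-\Delta}(x,u)+C\omega+\frac{2\eta}\beta.$$

*Proof.* All values are bounded by $B$, so we may assume that $\omega$ is below a small constant. We prove both inequalities together. Upper signs refer to the upper bound.

**The barrier.** For a number $\zeta\in(0,1]$ chosen below, set
$$\varphi=P_T^{\kappa\mp\Delta}\pm D,\qquad D=\frac2\beta(\eta+C\delta+\zeta).$$
Here $C\delta\tau_t$ bounds the quadrature error $|\bar r-\tau_tr_t|$. Note that $(1-\gamma^{\tau_t})D\ge(\eta+C\delta+\zeta)\tau_t$.

For an entry $I=(X,u)$, let $\varphi(I)$ be the value of $\varphi(\cdot,u)$ at a fixed point of $X\cap\bar O$. With $I'_t=(X'_t,u_t)$, define
$$a_t=\pm\big(Q_t(I'_t)-\varphi(y_t,u_t)\big),\qquad m_t=\max_I\ \pm\big(Q_t(I)-\varphi(I)\big).$$
For a terminal step put $a_t=-\infty$. We claim that
$$\pm\big(Y_t-\varphi(x_t,u_t)\big)\le\max\{a_t-\zeta\tau_t,\ m_t-\Delta+C\delta,\ C\delta\}.\tag{11}$$
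To check this we drop the index $t$, and use $\gamma^\tau b\le\max(b,0)$ for real $b$.

*Upper sign.* By (7), $\tau r+\gamma^\tau\varphi(y,u)\le\varphi(x,u)-\zeta\tau$. Also by (7), for every $v$,
$$Q(X',v)-\kappa\le\varphi(y,v)+m+C\delta-\kappa\le\varphi(y,u)+m-\Delta+C\delta.$$
Inserting these in (2) gives (11). For a terminal step, use $R(y)\le\varphi(y,u)$.

*Lower sign.* If (8) holds, then $\varphi(x,u)\le\tau r+\gamma^\tau\varphi(y,u)-\zeta\tau$. Since $Y\ge\tau r+\gamma^\tau Q(X',u)$, we get $\varphi(x,u)-Y\le\gamma^\tau a-\zeta\tau$.

If (9) holds, then for some $v$,
$$\varphi(x,u)\le\tau r+\gamma^\tau\big(\varphi(y,v)-\kappa-\Delta\big)+C\delta.$$
Since $Y\ge\tau r+\gamma^\tau(Q(X',v)-\kappa)$, we get $\varphi(x,u)-Y\le\gamma^\tau(m-\Delta)+C\delta$. For a terminal step, use $\varphi(y,\cdot)\le R(y)$ in both cases. This proves (11).

**Short steps.** The gain $\zeta\tau_t$ in (11) is tiny when a trajectory cuts a corner, so we spread the gains along the run. Put $h_t=0$ at the first step of a run, and
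$$h'_t=\max\{0,\ h_t+\delta/N-\tau_t\}.$$
If the run continues, put $h_{t+1}=h'_t$. Each $h'_t$ is zero or a sum of terms $\delta/N-\tau_i$ over consecutive steps of one run. By (H3), any $N$ consecutive terms have nonpositive sum. Hence $0\le h_t,h'_t\le\delta$.

**Forgetting the initial table.** Let $k_t(I)$ be the number of rounds, including the current one, in which $I$ has been updated before step $t$. Put
$$b_t(I)=\max\{0,\ 2B-\alpha\delta^2k_t(I)\}.$$
Any two components of $b_t$ differ by at most $\alpha\delta^2$. Step $t$ changes only $b_t(I_t)$, by at most $\alpha\delta^2$. Moreover $b_t=0$ for $t\ge n_*$.

**Application of Lemma 1.** Let $\mathcal F_t$ contain everything up to the end of step $t$, before the decision to continue. Define
$$\begin{aligned}
e_t(I)&=\pm(Q_t(I)-\varphi(I))-b_t(I),\\
z_t&=\pm(Q_t(I_t)-\varphi(x_t,u_t))-b_t(I_t)+\zeta h_t,\\
g_t&=\pm(Y_t-\varphi(x_t,u_t))-b_t(I_t)+\zeta h_t+\delta^2,\\
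z'_t&=a_t-b_t(I'_t)+\zeta h'_t,
\end{aligned}$$
with $z'_t=-\infty$ for a terminal step.

Then $e_0\le0$. Condition 1 follows from (1) and the Lipschitz property of $\varphi$, with $\epsilon=C_1\delta$. If the run continues, then $z_{t+1}=z'_t$, because $I'_t\ne I_t$. This gives condition 3. By (11), after enlarging $C_1$ independently of $\zeta$,
$$g_t\le\max\{z'_t-s,\ \max e_t-\Delta+\epsilon,\ \epsilon\},\qquad s=\zeta\delta/N-2\delta^2.$$
Since $\Delta\ge2\delta/\omega\ge2\epsilon$, condition 2 holds.

Take $\theta=\omega/\delta$. The first two inequalities of (10) hold. Because $p\le\omega^2$ and $\delta\le\omega$, the third holds for $\zeta=N(6C_1^2+4)\,\omega$, which is at most $1$ for small $\omega$.

Lemma 1 now gives $\max e_n\le4\delta\ln n/\omega\le4\omega$, except with probability $30n^{-3}$ for each sign. If $n\ge n_*$, then $b_n=0$ and the proposition follows. ∎

### A.5 Convergence of the values and of the control

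We have $n_*\ge\max\{|\mathcal I|,\delta^{-2}\}$ and $\sum_{n\ge\delta^{-2}}60n^{-3}\le\delta$. So, for fixed $\Delta$ and $T$, the inequalities of Proposition 2 hold for all $n\ge n_*$ with probability at least $1-\delta$.

**Proof of Theorem 2.** If $\beta>L_f$, take $T=\infty$, so that $\eta=0$. Otherwise take $T$ such that $\eta(1+2/\beta)\le\varepsilon$. For (3), take $\Delta=\kappa$ and use (5), (6) and $\sqrt{\delta\ln n}\le\kappa+\delta\ln n/\kappa$.

With one control, neither the algorithm nor $P_T^\nu=V_T$ depends on the penalty. We may therefore take $\kappa=\Delta=1$. This gives (4) when $\delta\ln n\le1$, and (4) is trivial otherwise. ∎

**Proof of Theorem 3.** The map $\nu\mapsto P^\nu(x,u)$ is a supremum of nonincreasing affine functions, so it is convex and nonincreasing. By Theorem 1, its slopes on $[\kappa/2,2]$ are at most $C/\sqrt\kappa$ in absolute value.

Apply Proposition 2 with $T=\infty$ and $\Delta=c\kappa^{3/2}$, for a small $c$. If the constant in the hypothesis on $\kappa$ is large enough, we obtain
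$$|Q_n(X,u)-P^\kappa(x,u)|\le\kappa/10\qquad(x\in X\cap\bar O).$$

Let $G(x,u)=\max_vP^\kappa(x,v)-P^\kappa(x,u)$. Throughout each step of the feedback, the control in force satisfies $G\le7\kappa/10$. This excludes (9), which would imply $G\ge\kappa-C\delta$. By (7) and (8), each step therefore satisfies
$$P^\kappa(x,u)=\bar r+\gamma^\tau P^\kappa(y,u).$$

Just before a switch we have $G\ge3\kappa/10$, and just after it $G\le\kappa/5$. So every switch increases $P^\kappa$. Since $G$ is Lipschitz, switches are at least $c\kappa$ apart in time, and by (H3) steps cannot accumulate.

Summing over the steps shows that the feedback earns at least $P^\kappa(x,u)$, where $u$ is the initial control. By Theorem 1 this is at least $V(x)-C\sqrt\kappa$. ∎

## B Appendix: proof of Theorem 4

### B.1 Reduction to a random walk

Consider Problem A or B, with the lanes numbered $-2H\le k<2H$. Choose weights $\mu_u(m,k)\in[1,\sqrt M]$ such that
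$$\mu_u(m,k)\ge(1-p)\mu_u(m-1,k),\qquad\text{where }\mu_u(-1,k)=0.$$

Draw the runs independently. A run starts with control $u$ where lane $k$ enters level $m$, with probability proportional to $\mu_u(m,k)-(1-p)\mu_u(m-1,k)$. It stops after each step with probability $p$. If the weights do not depend on $m$, we use $p=0$.

A run then makes the step $(m,k,u)$ with probability proportional to $\mu_u(m,k)$. Each entry $I$ is updated with probability $\pi_I\ge\pi:=c\delta^2/\sqrt M$. A round takes on average at most $C\ln(1/\delta)/\pi$ runs. Since $\alpha\sqrt M\ge\delta^{-7}$, Markov's inequality gives $\mathbb P(n<n_*)\le\delta$.

Let $Q^{(j)}$ be the table after $j$ runs. A run reads level $m+1$ before changing it, so
$$\mathbb E[Q^{(j+1)}(I)\mid Q^{(j)}]=(1-\alpha\pi_I)Q^{(j)}(I)+\alpha\pi_I(\mathcal TQ^{(j)})(I).$$
Here $\mathcal T$ averages the target (2) over the two lanes through the cell. It is monotone, convex and nonexpansive, and its values at level $m$ depend only on level $m+1$.

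Let $\bar Q$ be the fixed point of $\mathcal T$. Jensen's inequality and induction on $j$ give, for $I$ at level $m$,
$$\bar Q(I)-\mathbb EQ^{(j)}(I)\le2B(H+1-m)\Big(1-\frac{\alpha\pi}{H+1}\Big)^j.$$
For $j=M$ this is at most $\delta$.

The table $\bar Q$ is the optimal value of a controlled walk $(k_m)$ on the diagonals. Under control $u$, the walk moves from $k$ to $k+1$ or $k-1$ with odds $\mu_u(m,k):\mu_u(m,k-1)$. Started from $k_0=0$, it earns $\gamma\delta k_H$ up to an error $\delta$, and pays at most $\kappa$ per switch. So, for any strategy of the walk, with $S$ its number of switches,
$$\mathbb E\,E_n\ge\gamma\delta\,\mathbb Ek_H-\kappa\,\mathbb ES-2\delta.\tag{12}$$

Below we take $0<a\le\frac12$ and $\lambda=(1+a)/(1-a)$. Odds $\lambda:1$ give drift $a$, and $2a\le\ln\lambda\le3a$. We write $[x]_0^b$ for the point of $[0,b]$ nearest to $x$.

### B.2 One control

**The term $\sqrt{\delta L}$.** Take
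$$a=\tfrac1{10}\min\{1,\sqrt{\delta L}\},\qquad\ell=\lceil2aH\rceil,\qquad\mu(k)=\lambda^{[k+\ell]_0^{2\ell}}.$$
Then $\mu\le e^{6a\ell}\le\sqrt M$. The drift is nonnegative, and equals $a$ when $|k|<\ell$.

By Kolmogorov's inequality, the walk stays in $|k|<\ell$ up to time $H$ with probability at least $1-1/(a^2H)\ge\frac12$. Hence $\mathbb Ek_H\ge aH/2$, and (12) gives $\mathbb E\,E_n\ge\gamma a-2\delta\ge ca$.

**The term $\sqrt p$.** We may assume $p\ge C\delta\ln(1/\delta)$ with $C$ large, since otherwise the previous bound suffices. We use a moving ramp:
$$a=\frac{\sqrt p}2,\qquad\ell=1+\frac2a\ln\frac1\delta,\qquad\mu(m,k)=\lambda^{[k-am/2+\ell]_0^\ell}.$$
These weights are admissible, because $\lambda^{-a/2}\ge1-p$ and $\lambda^\ell\le3\delta^{-6}\le\sqrt M$.

Let $Z_m=am/2-k_m$. When $0\le Z_m\le\ell-1$ the drift is $a$, and Hoeffding's lemma gives $\mathbb E[e^{aZ_{m+1}}\mid Z_m]\le e^{aZ_m}$. When $Z_m<0$, we have $e^{aZ_{m+1}}\le2$. Stopping when $Z_m$ first exceeds $\ell-1$ yields
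$$\mathbb P\Big(\max_{m\le H}Z_m>\ell-1\Big)\le(1+2H)e^{-a(\ell-1)}\le5\delta.$$
Therefore $\delta\,\mathbb Ek_H\ge a-\delta\ell-C\delta\ge a/2$. With (12), this proves (a).

### B.3 Two controls

**The term $\delta L/\kappa$.** In Problem B, name the controls $0$ and $1$, and take
$$\ell=\Big\lceil\max\Big\{\frac{4\kappa}{\gamma\delta},L\Big\}\Big\rceil,\qquad a=\frac L{12\ell},\qquad\mu_u(k)=\lambda^{(k+u\ell)\bmod2\ell}.$$
Then $\mu_u\le\sqrt M$ and $\lambda^\ell\ge4$. Control $u$ gives drift $a$ except where $2\ell$ divides $k+u\ell$.

Start with $u=1$, and switch on reaching such a diagonal. The walk then has drift $a$ at every step, so $\mathbb Ek_H=aH$. Continue it beyond time $H$ with the same drift. Its displacements between switches are independent, equal $\pm\ell$, and have mean
$$\ell\,\frac{\lambda^\ell-1}{\lambda^\ell+1}\ge\frac{3\ell}5.$$
Wald's identity gives $\frac{3\ell}5\,\mathbb E(S+1)\le aH+2\ell$. Hence $\kappa\,\mathbb ES\le\gamma a+3\kappa$, and (12) gives
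$$\mathbb E\,E_n\ge c\min\{1,\delta L/\kappa\}-3\kappa-2\delta.\tag{13}$$

**The term $\sqrt\kappa$.** In Problem C, a trajectory from the origin lasts one unit of time. With $j$ switches, $w$ has slope $\pm1$ on each of $j+1$ intervals, so $\int_0^1|w|\,dt\ge1/(4(j+1))$. Hence
$$P^\nu(0,u)\le-\gamma\inf_{j\ge0}\Big(j\nu+\frac1{4(j+1)}\Big)\le-\gamma(\sqrt\nu-\nu).$$

Start complete runs from each entry in turn. This exploration is deterministic, and $n\ge n_*$. For $\kappa>0$, Proposition 2 with $T=\infty$ and $\Delta=\kappa/2$ gives
$$E_n\ge\frac\gamma5\sqrt\kappa-C\big(\delta L/\kappa+\sqrt{\delta L}\big).\tag{14}$$

**End of the proof.** Choose a small constant $c_1$, and then a constant $c_2$ that is small in terms of $c_1$.

- If $\delta L/\kappa\le c_1\sqrt\kappa$, then (14) gives (b).
- If $\delta L/\kappa>c_1\sqrt\kappa$ and $\kappa\le c_2$, the first term of (13) dominates the other two and gives (b).
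- In the remaining case $\delta L\ge c_1c_2^{3/2}$. The first weights of Section B.2, used for both controls of Problem B and without switching, give $\mathbb E\,E_n\ge c$.

Finally, every run used above has between $1$ and $C/\delta$ steps, so $M\le n\le M^2$. ∎

## References

[Amortila *et al.*, 2023] P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *International Conference on Machine Learning*, 2023.

[Bayraktar and Kara, 2023] E. Bayraktar and A. D. Kara. Approximate Q-learning for controlled diffusion processes and its near optimality. arXiv:2203.07499, version of 2023.

[Bellemare *et al.*, 2016] M. G. Bellemare, G. Ostrovski, A. Guez, P. S. Thomas, and R. Munos. Increasing the action gap: new operators for reinforcement learning. *AAAI Conference on Artificial Intelligence*, 2016.

[Capuzzo Dolcetta and Evans, 1984] I. Capuzzo Dolcetta and L. C. Evans. Optimal switching for ordinary differential equations. *SIAM Journal on Control and Optimization*, 22, 1984.

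[Dabney *et al.*, 2021] W. Dabney, G. Ostrovski, and A. Barreto. Temporally-extended ε-greedy exploration. *International Conference on Learning Representations*, 2021.

[Davies, 1987] E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. *American Journal of Mathematics*, 109, 1987.

[de Priester *et al.*, 2022] J. de Priester, R. G. Sanfelice, and N. van de Wouw. Hysteresis-based RL: robustifying reinforcement learning-based control policies via hybrid control. *American Control Conference*, 2022.

[Harb *et al.*, 2018] J. Harb, P.-L. Bacon, M. Klissarov, and D. Precup. When waiting is not an option: learning options with a deliberation cost. *AAAI Conference on Artificial Intelligence*, 2018.

[Jerg and Junge, 2012] S. Jerg and O. Junge. Lazy global feedbacks for quantized nonlinear event systems. arXiv:1204.5945, 2012.

[Kara *et al.*, 2023] A. D. Kara, N. Saldi, and S. Yüksel. Q-learning for MDPs with general spaces: convergence and near optimality via quantization under weak continuity. *Journal of Machine Learning Research*, 24, 2023.

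[Li and Bertsekas, 2025] Y. Li and D. Bertsekas. An error bound for aggregation in approximate dynamic programming. arXiv:2507.01324, 2025.

[Lin *et al.*, 2021] Y. Lin, G. Qu, L. Huang, and A. Wierman. Multi-agent reinforcement learning in stochastic networked systems. *Advances in Neural Information Processing Systems*, 34, 2021.

[Munos, 1997] R. Munos. A convergent reinforcement learning algorithm in the continuous case based on a finite difference method. *International Joint Conference on Artificial Intelligence*, 1997.

[Schapire and Warmuth, 1996] R. E. Schapire and M. K. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*, 22, 1996.

[Tsitsiklis and Van Roy, 1996] J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22, 1996.

[Tsitsiklis and Van Roy, 1999] J. N. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control*, 44, 1999.

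[Van Roy, 2006] B. Van Roy. Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 31, 2006.
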